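# Counting and Parity in Decomposable Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantifiers that define Djelloul's decomposable theories distinguish three sizes of solution set: at most one, exactly one, infinitely many. We ask whether the last can be made exact, so as to tell when the solutions of two formulas can be matched by a definable bijection.

We first consider any infinite model of a decomposable theory, with decompositions independent of their context, as the solving algorithm requires. Each definable set has a *count* in $\mathbb Z[q]$ and each definable permutation has a *parity*. We determine the universal invariants of both kinds.

We then turn to the algebra of finite or infinite trees and to the algebra of finite trees. The signature has at least two symbols, one of arity at least 2, and it is either finite or has infinitely many non-constant symbols. Two infinite definable sets are in definable bijection exactly when their counts agree, modulo one explicit polynomial if the signature is finite. For parameter-free formulas over an effective signature, this is decidable. Finally, we compute the abelianization of the group of definable permutations of every infinite definable set. For binary trees, counts are Eisenstein integers and parities lie in the field with four elements.

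## 1 Introduction

A first-order formula over trees describes a set of data, and a definable bijection between two such sets is a change of representation that can be written as a constraint. A solver tells us whether two formulas have the same solutions. It does not tell us whether the solutions of one can be recoded as those of the other, since this question quantifies over all formulas.

In 1988, M. Maher axiomatized the algebras of finite and of infinite trees, and reduced every formula to a Boolean combination of existentially quantified systems of equations (Maher 1988). K. Djelloul isolated the mechanism behind this reduction in his *decomposable theories* (Djelloul 2007). There, a system splits into a part with at most one solution, a part with infinitely many, and a part with exactly one. His algorithm discards the middle part. We keep it, and ask: *do the infinite solution sets of a decomposable theory have, like finite sets, a number of elements and a sign for their permutations?*

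A. Blass, following a remark of F. W. Lawvere, showed that $k$-tuples of binary trees can be matched with single trees by finitely many patterns exactly when $k\equiv1\pmod 6$ (Blass 1995). R. Gates, and then M. Fiore and T. Leinster, extended the underlying algebra to other polynomial equations (Gates 1998; Fiore and Leinster 2005). These works concern sums of products of trees, and their bijections cannot test two subtrees for equality.

For full first-order logic, J. Krajíček and T. Scanlon studied the universal count, the Grothendieck ring $K_0$ (Krajíček and Scanlon 2000). A. Kuber computed it for modules (Kuber 2015). E. Elbaz Saban obtained $\mathbb Z[q]/(q-q^2)$ for a pairing function without cycles (Elbaz Saban 2020), which is the closest result to our counts of trees. S. Banerjee and A. Kuber introduced the universal parity, the group $K_1$, and computed it for free modules over many principal ideal domains (Banerjee and Kuber 2024). They filter permutations by the dimension of their support. This method is not available for trees, where $M^2$ embeds in $M$.

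Our first result holds in every infinite model $M$ of a decomposable theory, in the sense made precise in Section 2.3:
$$K_0(M)=\mathbb Z[q],\qquad K_1(M)=\mathbb F_2[q]\oplus\bigoplus_{k\ge0}G_k^{ab}.$$
Here $G_k$ is the group of those permutations of $M^k$ that are defined by an existentially quantified conjunction of atomic formulas.

Our second result is that these invariants are complete for trees, over the signatures described in the abstract. The count classifies the infinite definable sets up to definable bijection, and the parity of a permutation of such a set vanishes exactly when the permutation is a product of commutators. This includes finite signatures, which we treat as quotients of the decomposable case. For example, pairs of *distinct* binary trees are in definable bijection with triples of binary trees, whereas pairs of binary trees are not in definable bijection with single trees. The sign of finite permutations extends to all definable permutations of binary trees, but not to those of unary-binary trees. To our knowledge, neither the classification nor the parity was known for trees.

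Section 2 fixes the definitions. Sections 3 and 4 construct the count and the parity in a decomposable theory. Section 5 treats trees and ends with examples. A short discussion closes the paper.

## 2 Formal preliminaries

### 2.1 Definable set

Let $M$ be an infinite structure. A *basic formula* has the form $\exists\bar x\,\alpha$, with $\alpha$ a conjunction of atomic formulas. *Definable* means definable with parameters. We write $D\cong E$ if there is a definable bijection from $D$ to $E$. We write $\mathrm{Aut}(D)$ for the group of definable permutations of $D$, and $1_D$ for the indicator function of $D$.

Finite disjoint unions are realized by tagging tuples with parameters. An *exchange* is the permutation of $Y\sqcup Y$ that swaps the two copies. If the sets $D_i$ and $E_j$ lie in the same $M^n$, a map $\bigsqcup D_i\to\bigsqcup E_j$ is *vertical* if it changes only the index.

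**Property 2.1.1.** *If $\sum1_{D_i}=\sum1_{E_j}$, there is a vertical definable bijection $\bigsqcup D_i\to\bigsqcup E_j$.*

*Proof.* Over each point, match the indices of the sets containing it in increasing order. ∎

### 2.2 Universal count and parity

The ring $K_0(M)$ consists of the formal differences of definable sets, with $\sqcup$ as sum and $\times$ as product. Two sets $D,E$ have the same class if and only if $D\sqcup N\cong E\sqcup N$ for some $N$.

The group $K_1(M)$ is the direct limit of the abelianizations $\mathrm{Aut}(M^n)^{ab}$ along embeddings $\bar x\mapsto(\bar x,c)$, permutations being extended by the identity. Two definable embeddings of $D$ in $M^n$ differ by a permutation of a larger power: exchange each image with a third, disjoint copy. So each $g\in\mathrm{Aut}(D)$ has a well-defined *parity* $[g]\in K_1(M)$, and
$$[gg']=[g]+[g'],\qquad[hgh^{-1}]=[g],\qquad[g\sqcup\mathrm{id}]=[g]\tag{1}$$
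for every definable bijection $h$ with domain $D$. Every invariant that satisfies (1) factors through $K_1(M)$. We have $[g]=0$ exactly when some $g\sqcup\mathrm{id}_N$ is a product of commutators.

The rule $E\cdot[g]=[\mathrm{id}_E\times g]$ makes $K_1(M)$ a $K_0(M)$-module. We denote by $\eta$ the parity of the transposition of two points, and by $\tau$ that of $(x,y)\mapsto(y,x)$ on $M^2$. The exchange of two copies of $Y$ has parity $Y\cdot\eta$.

### 2.3 Decomposable theory

The quantifiers $\exists?$ and $\exists!$ mean "at most one" and "exactly one". Let $\Psi$ be a set of formulas in one variable. The statement $T\models\exists^\Psi_\infty x\,\varphi$ means that in every model of $T$, for all values of the other variables and all $\psi_1,\dots,\psi_p\in\Psi$, infinitely many $x$ satisfy $\varphi\wedge\bigwedge_j\neg\psi_j(x)$.

A set $A$ of conjunctions of atomic formulas is *$T$-closed* if it is closed under conjunction and contains an equivalent, without new free variables, of every flat atomic formula.

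**Definition 2.3.1** (Djelloul 2007). A theory $T$ is *decomposable* if there are a set $\Psi$, a $T$-closed set $A$, and sets $A',A'',A'''$ of formulas $\exists\bar x\,\alpha$ with $\alpha\in A$, subject to five conditions.

1. To each $\exists\bar x\,\alpha$ with $\alpha\in A$ correspond $\exists\bar x'\alpha'\in A'$, $\exists\bar x''\alpha''\in A''$ and $\exists\bar x'''\alpha'''\in A'''$ such that, for every formula $\psi$ and without new free variables,
$$T\models\exists\bar x(\alpha\wedge\psi)\leftrightarrow\exists\bar x'(\alpha'\wedge\exists\bar x''(\alpha''\wedge\exists\bar x'''(\alpha'''\wedge\psi))).$$
2. For $\exists\bar x'\alpha'\in A'$ we have $T\models\exists?\bar x'\alpha'$. For each free variable $y$ of this formula, either $T\models\exists?y\bar x'\,\alpha'$, or the formula implies $\psi(y)$ for some $\psi\in\Psi$.
3. For $\exists\bar x''\alpha''\in A''$ we have $T\models\exists^\Psi_\infty x''_i\,\alpha''$ for each $i$.
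4. For $\exists\bar x'''\alpha'''\in A'''$ we have $T\models\exists!\bar x'''\alpha'''$.
5. The only possible sentences in $A'$ are *true* and *false*.

We make explicit two conventions on which the original proofs rely. First, the decomposition in condition 1 does not depend on $\psi$, apart from the renaming of auxiliary bound variables. Djelloul's rewriting rules (3) and (4) use it in this way, and his three examples satisfy it in this form. Second, $\alpha''$ is *true* when $\bar x''$ is empty.

**Property 2.3.2** (Djelloul 2007, Property 3.3.2 and Corollary 4.4.1). *In a decomposable theory, every basic formula is equivalent to a formula of $A'$, and every formula to a Boolean combination of basic formulas, without new free variables.*

## 3 Counting in a decomposable theory

In Sections 3 and 4, $M$ is an infinite model of a decomposable theory. Apply condition 1 to $\exists x\,\mathit{true}$, with $x=w$ as $\psi$. If $\bar x''$ were empty, at most one $w$ would satisfy the result. So $\bar x''$ is not empty, and condition 3 gives:

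$(*)$ *Finitely many sets $\psi(M)$ with $\psi\in\Psi$ leave infinitely many elements of $M$ uncovered.*

### 3.1 Cells

**Definition 3.1.1.** A *cell* is a nonempty subset of some $M^n$ defined by a basic formula with parameters. A map is *basic* if its graph is a cell.

Products and projections of cells are cells. So are, when nonempty, intersections and fibres of cells, their images and preimages under basic maps, and the set on which two basic maps agree.

**Property 3.1.2.** *For a cell $Z$ and a coordinate $x_i$, at least one of the following holds:*

- *(a) membership in $Z$ does not depend on $x_i$;*
- *(b) on $Z$, the other coordinates determine $x_i$;*
- *(c) the values of $x_i$ on $Z$ lie in $\psi(M)$ for some $\psi\in\Psi$.*

*If $x_i$ takes every value of $M$ on $Z$, then (a) or (b) holds.*

*Proof.* Define $Z$ by a formula of $A'$. If $x_i$ is not free in it, we have (a). Otherwise condition 2 gives (b) or (c). The last assertion follows from $(*)$. ∎

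**Property 3.1.3.** *Let $Z\subseteq M^m\times M^n$ be a cell, with projection $Y\subseteq M^m$. For some $k$ there is a basic bijection $Y\times M^k\to Z$ that preserves the first $m$ coordinates.*

*Proof.* We first show that $\alpha''$ is always true when $\exists\bar x''\alpha''\in A''$. We may suppose $\bar x''$ nonempty. By condition 3, every fibre along $x''_1$ of the set defined by $\alpha''$ is infinite and lies in no $\psi(M)$. So case (a) holds for $x''_1$. As all these fibres are nonempty, the set is the whole space.

Define $Z$ by $\exists\bar v\,\alpha(\bar y,\bar x,\bar v)$, with $\alpha\in A$ and with parameters. Decompose $\exists\bar x\bar v\,\alpha$, taking $\bar x=\bar w$ as $\psi$ for new variables $\bar w$. In the decomposed formula, $\bar y$ determines $\bar x'$, the tuple $\bar x''$ is arbitrary, and $\bar x'''$ then exists and is unique. This gives a basic surjection $\Phi:Y\times M^k\to Z$ that preserves $\bar y$. Choose such a surjection with $k$ least.

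For $i\le k$, consider the cell
$$\{(\bar y,\bar t,s):\ \exists\bar s\ (s_i=s\wedge\Phi(\bar y,\bar s)=\Phi(\bar y,\bar t))\}.$$
It contains every tuple $(\bar y,\bar t,t_i)$ with $\bar y\in Y$, so $s$ takes every value on it. If membership did not depend on $s$, then $\Phi$ would remain surjective after fixing its $i$-th argument, against the choice of $k$. So $s$ is determined, and $s=t_i$. As this holds for each $i$, the map $\Phi$ is injective. ∎

**Property 3.1.4.** *If there is a basic bijection $M^k\to M^l$, then $k=l$.*

*Proof.* Let $\Gamma$ be its graph. For a set $J$ of coordinates of $\Gamma$, let $\mathrm{cl}(J)$ be the set of coordinates that $J$ determines on $\Gamma$. This is a closure operator.

We check the exchange law. Let $i\in\mathrm{cl}(J\cup\{j\})\setminus\mathrm{cl}(J)$ with $i\ne j$, and project $\Gamma$ on $J\cup\{i,j\}$. The coordinate $j$ takes every value there. If membership did not depend on $j$, then $J$ alone would determine $i$. So $j\in\mathrm{cl}(J\cup\{i\})$ by Property 3.1.2.

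Thus $\mathrm{cl}$ defines a matroid. The $k$ source coordinates form a basis, and so do the $l$ target coordinates. ∎

Each cell $Z$ is therefore in basic bijection with $M^k$ for exactly one $k$, its *rank* $r(Z)$. The rank is not monotone. Among trees, the cell $\{f(x,y):x,y\in M\}$ has rank 2 and lies in $M$, which has rank 1.

**Property 3.1.5.** *No cell is a finite union of proper subcells.*

*Proof.* It suffices to treat $M^k$, by induction on $k$. The case $k=0$ is clear. The subcells that do not depend on $x_k$ have the form $W\times M$ with $W\ne M^{k-1}$. Choose $\bar a\in M^{k-1}$ outside all these $W$. Each remaining subcell has a fibre over $\bar a$ that has at most one point or lies in some $\psi(M)$. By $(*)$, these fibres do not cover $M$. ∎

### 3.2 The count of a definable set

Let $V_n$ be the group of functions $M^n\to\mathbb Z$ with finitely many values and definable level sets.

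**Property 3.2.1.** *The indicators of the cells of $M^n$ form a basis of $V_n$. For a cell $Z$, the indicators of its subcells form a basis of the functions supported in $Z$.*

*Proof.* A product of indicators of cells is zero or the indicator of a cell. So these indicators span $V_n$ by Property 2.3.2. In a nontrivial linear combination, take a maximal cell with nonzero coefficient. By Property 3.1.5 it has a point outside all the other cells that occur, and the combination does not vanish there. For the last assertion, multiply an expansion by $1_Z$. ∎

**Definition 3.2.2.** Let $\int:V_n\to\mathbb Z[q]$ be the linear map with $\int1_Z=q^{r(Z)}$ for each cell $Z$. The *count* of a definable set $D$ is $\#D=\int1_D$.

**Theorem 3.2.3.** *The count is additive, with $\#M=q$, and it has the following properties.*

1. *For definable $D\subseteq M^m\times M^n$, the count of the fibre $D_{\bar y}$ takes finitely many values $u$, each on a definable set $Y_u$, and $\#D=\sum_u u\cdot\#Y_u$.*
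2. *It is multiplicative and invariant under definable bijections.*
3. *For every $D$ there are finite disjoint unions $X,Y$ of powers of $M$ with $D\sqcup X\cong Y$. The count is an isomorphism $K_0(M)\to\mathbb Z[q]$.*

*Proof.* Extend $\int$ linearly to functions with values in $\mathbb Z[q]$. Point 1 says that integration over the fibres gives such a function, with the same integral. This statement is linear in $1_D$, so we may suppose that $D$ is a cell. By Property 3.1.3, the counts of the fibres then form the function $q^k1_Y$, and $r(D)=k+r(Y)$.

Point 2 follows by applying point 1 to a product, and to the two projections of the graph of a bijection.

For point 3, write $1_D+\sum1_{Z_i}=\sum1_{W_j}$ with cells $Z_i,W_j$. Apply Property 2.1.1 and replace each cell by a power of $M$. Hence the ring map $\mathbb Z[q]\to K_0(M)$ that sends $q$ to $M$ is surjective. The count is a left inverse of it. ∎

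By point 1, the quantifier "there are exactly $u$ tuples $\bar x$ such that" is first-order expressible for each $u\in\mathbb Z[q]$.

### 3.3 Simple decomposable theories

In the theory of equality, the count of $\bigwedge_{ij\in E}x_i\ne x_j$ is the chromatic polynomial of the graph $E$. In the theory of additive rational numbers, the count of the complement of a hyperplane arrangement is its characteristic polynomial. In these two cases the construction is the familiar one by valuations (Ehrenborg and Readdy 1998). An independence property like Property 3.2.1 also underlies the K-theory computations of Cuntz, Echterhoff and Li (2015).

## 4 Parity in a decomposable theory

### 4.1 Definable bijections

**Property 4.1.1.** *Let $\Gamma$ be the graph of a definable bijection $g$. Every cell in the expansion of $1_\Gamma$ is the graph of a basic bijection between two cells. Hence the domain of $g$ has a finite definable partition on each part of which $g$ agrees with a basic bijection.*

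*Proof.* It suffices to treat a maximal cell $Z$ of the expansion. The graph $\Gamma$ contains $Z$ minus finitely many proper subcells $W_j$. Consider the cell
$$\{(\bar x,\bar y,\bar y'):(\bar x,\bar y)\in Z,\ (\bar x,\bar y')\in Z\}.$$
It is covered by the conditions $\bar y=\bar y'$, $(\bar x,\bar y)\in W_j$ and $(\bar x,\bar y')\in W_j$. The last two kinds define proper subcells. By Property 3.1.5, $\bar y=\bar y'$ holds throughout, so $Z$ is the graph of a map. By symmetry, this map is injective. Finally, the cells of the expansion cover $\Gamma$. ∎

### 4.2 The group of parities

Let $G_k$ be the group of basic permutations of $M^k$, and put
$$B=\mathbb F_2[q]\oplus\bigoplus_{k\ge0}G_k^{ab}.$$
Let $\lambda:B\to K_1(M)$ send $u\in\mathbb F_2[q]$ to $u\eta$, and the class of $s\in G_k$ to $[s]$.

**Theorem 4.2.1.** *The map $\lambda$ is an isomorphism.*

*Proof, first part: $\lambda$ is surjective.* Two kinds of permutations have their parity in the image of $\lambda$.

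- A vertical permutation is a product of exchanges. To see this, partition $M^n$ according to the permutation induced on the indices.
- Suppose that a permutation of a disjoint union of cells maps each summand onto a summand by a basic bijection. It is then conjugate to an element of a product of wreath products $G_k\wr S_m$, and these are generated by the $G_k$ and by exchanges.

Let $D\subseteq M^n$, and let $g\in\mathrm{Aut}(D)$ have graph $\Gamma$. Write $1_\Gamma+\sum1_{Z_i}=\sum1_{W_j}$, using the cells of the expansion of $1_\Gamma$. Let $\pi_1,\pi_2$ be the two projections on $M^n$, and put
$$X_e=\bigsqcup_i\pi_eZ_i,\qquad Y_e=\bigsqcup_j\pi_eW_j\qquad(e=1,2).$$
By Property 4.1.1, the $Z_i$ are the graphs of a bijection $s:X_1\to X_2$, and the $W_j$ those of a bijection $t:Y_1\to Y_2$.

Take a vertical bijection $\Gamma\sqcup\bigsqcup Z_i\to\bigsqcup W_j$. Both projections are injective on each summand. They therefore turn it into vertical bijections $\theta_e:D\sqcup X_e\to Y_e$ with $\theta_2(g\sqcup s)=t\theta_1$. Extend these by the identity to
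$$\Theta_1:D\sqcup X_1\sqcup X_2\to Y_1\sqcup X_2,\qquad\Theta_2:D\sqcup X_1\sqcup X_2\to Y_2\sqcup X_1.$$
Let $\hat g$ act as $g$ on $D$, and exchange $X_1$ with $X_2$ through $s$. Then $\Theta_2\hat g=(t\sqcup s^{-1})\Theta_1$.

The two targets have the same sum of indicators. By Property 3.2.1 they consist of the same cells, with the same multiplicities. Let $\iota:Y_2\sqcup X_1\to Y_1\sqcup X_2$ identify equal cells. Then
$$\hat g=(\Theta_2^{-1}\iota^{-1}\Theta_1)\circ\big(\Theta_1^{-1}\,\iota\,(t\sqcup s^{-1})\,\Theta_1\big).$$
The first factor is vertical, and the second is conjugate to a permutation of the second kind. Since $[\hat g]=[g]+\#X_1\,\eta$, the parity $[g]$ lies in the image of $\lambda$.

*Proof, second part: $\lambda$ is injective.* We let definable bijections act on a central extension of the group of definable functions. The commutation rule is modelled on the sign rule for graded determinants (Knudsen and Mumford 1976).

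Put $V=\bigoplus_nV_n$, the product of functions on different powers being zero. Define a bilinear form $\beta:V\times V\to\mathbb F_2[q]$ by
$$\beta(h,h')=\Big\langle\int h,\int h'\Big\rangle+\int hh'\pmod2,$$
where $\langle q^k,q^l\rangle$ is $q^k$ if $k=l$ and $0$ otherwise. This form is symmetric, and $\beta(1_Z,1_Z)=0$ for each cell $Z$. By Theorem 3.2.3, it is preserved when both arguments are transported by a definable bijection.

Order the cells linearly. Let $\omega$ be the bilinear form that equals $\beta$ on $(1_Z,1_W)$ for $Z>W$, and is zero for $Z\le W$. Give $H=B\times V$ the product
$$(b,h)(b',h')=(b+b'+\omega(h,h'),\ h+h').$$
This is a central extension of $V$ by $B$, in which the commutator of lifts of $h$ and $h'$ is $\beta(h,h')$. Put $e_Z=(0,1_Z)$. Let $H(D)$ be the subgroup lying over the functions supported in $D$. For a cell $Z$, Property 3.2.1 shows that $H(Z)$ is generated by the central subgroup $B$ and the $e_W$ with $W\subseteq Z$, subject only to the commutator relations.

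Fix a basic bijection $p_Z:M^{r(Z)}\to Z$ for each cell $Z$. For a basic bijection $s:Z\to Z'$, define $s_*:H(Z)\to H(Z')$ as the identity on $B$ and by
$$s_*e_W=c(s,W)\,e_{sW},$$
where $c(s,W)$ is the class of $p_{sW}^{-1}\,s\,p_W$ in $G_{r(W)}^{ab}$. This respects the relations. The maps $s_*$ are compatible with restriction to subcells and with composition.

Now let $g:D\to E$ be any definable bijection. Suppose that $g$ agrees with two basic bijections $s$ and $t$ on a nonempty definable set $X$. Then $X$ lies in the cell where $s=t$, so $s_*$ and $t_*$ agree on $H(X)$.

By Property 4.1.1, partition $D$ into sets $D_1,\dots,D_p$ on which $g$ agrees with basic bijections $s_1,\dots,s_p$. Each element of $H(D)$ is a product $u_1\cdots u_p$ with $u_i\in H(D_i)$, uniquely up to moving factors of $B$. Put
$$g_*(u_1\cdots u_p)=(s_{1*}u_1)\cdots(s_{p*}u_p).$$
This is a homomorphism $H(D)\to H(E)$, because $g$ preserves $\beta$. By the preceding paragraph and passage to a common refinement, it depends neither on the partition nor on the $s_i$. Hence $g\mapsto g_*$ is compatible with restriction and composition. On functions, $g_*$ induces transport by $g$.

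For $g\in\mathrm{Aut}(D)$, choose a lift $u$ of $1_D$. Then $g_*u=\mathrm{sg}(g)\,u$ for some $\mathrm{sg}(g)\in B$, which does not depend on $u$. The invariant $\mathrm{sg}$ satisfies (1), so it factors through $K_1(M)$.

For $s\in G_k$, taking $u=e_{M^k}$ shows that $\mathrm{sg}(s)$ is the class of $s$. Next, exchange two disjoint cells $Z,W$ of rank $k$ through $p_Wp_Z^{-1}$. This sends $e_Ze_W$ to $e_We_Z$, so its invariant is $\beta(1_Z,1_W)=q^k$. Thus $\mathrm{sg}\circ\lambda$ is the identity. ∎

**Example 4.2.2.** For the additive rational numbers, $G_k$ is a group of affine maps, with abelianization $\mathbb Q^\times$ for $k\ge1$. We recover the value of $K_1$ found by Banerjee and Kuber (2024) for rational vector spaces.

The shape of $B$ recalls Matui's exact sequence for the abelianization of a topological full group (Matui 2016; Li 2025). That sequence does not by itself say which exchanges are products of commutators, and we do not use it.

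## 5 The algebras of trees

### 5.1 Properties of trees

Throughout this section, $F$ is a set of at least two function symbols, one of which has arity at least 2. The algebra $M$ is that of all finite or infinite trees over $F$ or, if $F$ has a constant, that of finite trees. Cells and basic maps are defined as before, even when $F$ is finite.

A *test* on a tuple of trees says either that a given node exists and carries a given symbol, or that two given nodes exist and carry equal subtrees. Parameters count as further members of the tuple. The *depth* of a test is the greatest depth of its nodes.

**Property 5.1.1** (Maher 1988; Djelloul 2007).

1. *Every formula is equivalent in $M$ to a Boolean combination of basic formulas. For effectively given $F$, this reduction is computable and the theory of $M$ is decidable. If $F$ is infinite, the theory is decomposable and the reduction introduces no new symbol.*
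2. *A satisfiable basic formula is equivalent to a conjunction of tests that prescribes the label of every proper ancestor of each node it mentions.*
3. *Each cell is the image of a basic bijection $\bar t\mapsto\bar w[\bar t]$, defined on some $M^k$, that substitutes $\bar t$ into a tuple of trees with variables. Its definition needs no new symbol or parameter. For a parameter-free formula, $k$ is computable.*

Decomposability is Property 5.3.1 of Djelloul (2007). For finite trees, one also replaces cyclic systems by *false* (Djelloul and Dao 2006).

Points 2 and 3 restate the solved forms of Djelloul (2007, Sections 5.2 and 5.3), whose construction does not need $F$ to be infinite. In a formula of $A'$, each bound variable names a subtree of a free variable, which gives point 2. For point 3, quantify all the variables of that formula except the parameters, and decompose it again. Then $\bar x'$ consists of subtrees of the parameters, $\bar x''$ is $\bar t$, and $\bar x'''$ is obtained by unfolding the equations.

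**Property 5.1.2.** *Two distinct trees over $F$ with one variable $t$ become equal for at most one value of $t$.*

*Proof.* Take a node of least depth where their labels differ. If both labels are in $F$, no value makes the trees equal. Otherwise equality requires $t=w[t]$, for a tree $w$ with root in $F$. Two solutions of this equation agree to every depth, by induction. ∎

### 5.2 Infinite signatures

**Theorem 5.2.1.** *If $F$ is infinite, then $K_0(M)=\mathbb Z[q]$ and $K_1(M)=\mathbb F_2[q]\,\eta\oplus\mathbb F_2[q]\,\tau$.*

*Proof.* Describe the graph of an element of $G_k$ as in Property 5.1.1(2). Each coordinate takes every value. So no label of a coordinate is prescribed, and no coordinate is equated with a subtree of a parameter. Only equalities between coordinates remain. Hence $G_k$ is the symmetric group on the coordinates. For $k\ge2$, a transposition of coordinates has parity $q^{k-2}\tau$. Apply Theorems 3.2.3 and 4.2.1. ∎

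### 5.3 Finite signatures

In this subsection $F$ is finite. Let $n_f$ be the arity of $f$, and put
$$P(q)=\sum_{f\in F}q^{n_f},\qquad a=q-P(q).$$
Now $M$ is the union of the proper subcells $f(M^{n_f})$, so Sections 3 and 4 do not apply to it.

We therefore add an infinite set $C$ of new constants, called *atoms*. Let $M^+\supset M$ be the algebra of the same kind over $F\cup C$, to which Theorem 5.2.1 applies. The set $C$ is the complement in $M^+$ of the ranges of the symbols of $F$. Hence $\#C=a$, and $a\ne0$.

For a finite set $\Sigma\subset C$, let $\mathcal B(\Sigma)$ be the class of sets and maps definable in $M^+$ with symbols from $F$ and parameters from $M\cup\Sigma$. Write $\mathcal B=\mathcal B(\emptyset)$. A *sum of powers* is a finite disjoint union of powers of $M^+$, with tags in $M$. We shall use two observations.

**(I)** By Property 5.1.1, the proofs of Theorem 3.2.3(3) and of the first part of Theorem 4.2.1 stay within $\mathcal B(\Sigma)$. So each $D\in\mathcal B(\Sigma)$ satisfies $D\sqcup X\cong Y$ within $\mathcal B(\Sigma)$, for sums of powers $X,Y$. Likewise, the group $K_1$ formed from $\mathcal B(\Sigma)$ is generated by the $q^k\eta$ and the $q^k\tau$.

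**(II)** Permutations of $C$ act on $M^+$ by automorphisms for the symbols of $F$. They preserve counts, and their common fixed points are the elements of $M$. If a formula defines a bijection of $\mathcal B(\{c\})$, it therefore defines one for every atom $c$. Letting $c$ vary gives a bijection of $\mathcal B$ over $C$. This operation respects composition and disjoint unions. The same holds for pairs of distinct atoms.

The *trace* of a set $D\in\mathcal B$ is its set $D^\circ$ of tuples from $M$. By (II), a bijection $D\to E$ of $\mathcal B$ restricts to a bijection $D^\circ\to E^\circ$.

Substituting trees of $M$ for the atoms gives a homomorphism $M^+\to M$ that fixes $M$. So a basic formula over $F$ has the same truth value in both algebras on tuples from $M$. By Property 5.1.1(1), the traces are exactly the definable sets of $M$. We call $D\in\mathcal B$ *null* if $D^\circ$ is empty.

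**Property 5.3.1.** *Every null set $D$ has a map $m:D\to C$ in $\mathcal B$. Every definable bijection between definable sets of $M$ is the trace of a bijection of $\mathcal B$.*

*Proof.* We first show that any $p$ disequalities between trees of $M^+$ are preserved by some substitution $\sigma:M^+\to M$. For each disequality, take a node of least depth where the labels differ. If both labels are in $F$, every $\sigma$ preserves it. Otherwise select an atom $c$ among the two labels. Once the other atoms have received values, the two subtrees at this node are still distinct trees in the variable $c$. By Property 5.1.2, at most one value of $c$ destroys the disequality.

Send the unselected atoms to a fixed tree. Give the selected atoms independent uniform values in a set of $p+1$ trees. Each disequality is destroyed with probability at most $1/(p+1)$, so some $\sigma$ preserves them all.

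It follows that a tuple with no atom at depth at most $d$ has an image in $M$ that passes exactly the same tests of depth at most $d$.

Let the null set $D$ be a Boolean combination of tests of depth at most $d$. Each of its tuples must have an atom at depth at most $d$. Let $m$ return the first one, in a fixed order of the nodes.

Finally, let $\Gamma\in\mathcal B$ be given by tests of depth at most $d$, and suppose that its trace is the graph of a bijection. Remove from $\Gamma$ the tuples with an atom at depth at most $d$. This leaves the trace unchanged. If $(\bar x,\bar y)$ and $(\bar x,\bar y')$ remained, with $\bar y\ne\bar y'$, a substitution would give the same configuration in $\Gamma^\circ$. The symmetric configuration is excluded in the same way. So what remains is the graph of a bijection. ∎

**Property 5.3.2.** *The count of a null set is a multiple of $a$. If $D,E$ are null and $\#D=\#E$, then $D\sqcup N\cong E\sqcup N$ within $\mathcal B$, for some null $N$.*

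*Proof.* Map both sets to $C$, and let $D_c,E_c$ be the fibres over an atom $c$. By (II) and Theorem 3.2.3(1), we have $\#D=a\cdot\#D_c$ and $\#E=a\cdot\#E_c$. If $\#D=\#E$, then $\#D_c=\#E_c$. By (I), $D_c\sqcup X\cong E_c\sqcup X$ within $\mathcal B(\{c\})$, for a sum of powers $X$. Let $c$ vary, and take $N=C\times X$. ∎

Let $\rho\in K_1(M^+)$ be the parity of $(c,c')\mapsto(c',c)$ on $C^2$, and put
$$J=aK_1(M^+)+\mathbb Z[q]\,\rho.$$

**Property 5.3.3.** *If $g\in\mathcal B$ permutes a null set $D$, then $[g]\in J$.*

*Proof.* Take $m:D\to C$ in $\mathcal B$. Suppose first that $mg=m$. Then $g$ restricts to a permutation $g_c$ of the fibre over $c$. By (I), $g_c$ has the same parity within $\mathcal B(\{c\})$ as some permutation $g_0\in\mathcal B$. Letting $c$ vary gives $[g]=[\mathrm{id}_C\times g_0]=a[g_0]$.

In general, let $\Delta$ be the set of pairs of distinct atoms. Let $w$ be the reversal of pairs on $\Delta$, so that $[w]=\rho$. Split $D$ into the part $D_0$ where $m=mg$ and the remainder $D_1$, which $(m,mg)$ maps to $\Delta$. Apply (I) to one fibre of this map and let the pair vary. We obtain sums of powers $X,Y$ and a bijection over $\Delta$,
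$$D_1\sqcup(\Delta\times X)\cong\Delta\times Y.\tag{2}$$

Put $D'=D\sqcup(\Delta\times X)$ and $g'=g\sqcup(w\times\mathrm{id}_X)$. Extend $m$ to $D'$ by taking the first atom of the pair. Under (2), the map $(m,mg')$ becomes the projection on $\Delta$.

Let $h\in\mathrm{Aut}(D')$ be the identity on $D_0$, and correspond to $w\times\mathrm{id}_Y$ on the rest. Then $mh=mg'$, so $g'h^{-1}$ preserves $m$. By the first case, its parity $[g]+(\#X-\#Y)\rho$ belongs to $aK_1(M^+)$. ∎

**Theorem 5.3.4.** *Let $F$ be finite, and put $R=\mathbb Z[q]/(q-P(q))$. Then $K_0(M)=R$, and $K_1(M)$ is the $R/2R$-module with generators $\eta,\tau$ and the single relation*
$$\big(1+P'(q)^2\big)\,\tau=\frac{P(q)^2-P(q^2)}2\;\eta.\tag{3}$$

Here $P'$ is the derivative of $P$, and the fraction is computed in $\mathbb Z[q]$.

*Proof, first part: the count.* Define $\#D^\circ$ as $\#D$ modulo $a$. Two sets with the same trace differ by null sets, so this is well defined by Property 5.3.2. It is additive and multiplicative, and it is invariant under definable bijections by Property 5.3.1.

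Taking traces in (I) shows that $M$ generates the ring $K_0(M)$. Since $M\cong\bigsqcup_fM^{n_f}$, we get a surjection $R\to K_0(M)$. The count is a left inverse of it.

*Proof, second part: the relation.* Let $\tau(D)$ be the parity of the reversal of pairs on $D\times D$. We have
$$\tau(D\sqcup E)=\tau(D)+\tau(E)+\#D\,\#E\,\eta,\qquad\tau\big((M^+)^k\big)=k\,q^{2k-2}\tau,$$
where the last expression is zero for $k=0$. Apply this to $M^+\cong C\sqcup\bigsqcup_f(M^+)^{n_f}$. We obtain
$$\tau=\rho+P'(q^2)\,\tau+\Big(aP(q)+\frac{P(q)^2-P(q^2)}2\Big)\eta.$$
Modulo 2 we have $P'(q^2)=P'(q)^2$. So $K_1(M^+)/J$ is the module presented in the statement. The same computation in $M$, with $C$ omitted, shows that (3) holds in $K_1(M)$. This gives a module map $\mu:K_1(M^+)/J\to K_1(M)$ that preserves $\eta$ and $\tau$.

*Proof, third part: $\mu$ is bijective.* Let $g$ be a definable permutation of a definable set of $M$. By Property 5.3.1, it is the trace of a bijection $D\to E$ of $\mathcal B$. The sets $E\setminus D$ and $D\setminus E$ are null and have the same count. By Property 5.3.2, this bijection extends within $\mathcal B$ to a permutation of $(D\cup E)\sqcup N$, with $N$ null. Thus $g$ has a *lift*, that is, a permutation of $\mathcal B$ with trace $g$. By (I), $K_1(M)$ is then generated by the $q^k\eta$ and the $q^k\tau$, so $\mu$ is surjective.

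Two lifts of $g$, extended by the identity to a common domain, differ by a permutation with null support. By Property 5.3.3, the parity of a lift modulo $J$ depends only on $g$.

This invariant satisfies (1). Indeed, after adding null sets to their domains, lifts can be composed, and they can be conjugated by the bijections that Property 5.3.1 provides. So the invariant defines a homomorphism $K_1(M)\to K_1(M^+)/J$. It preserves each $q^k\eta$ and each $q^k\tau$, and is therefore a left inverse of $\mu$. ∎

### 5.4 Completeness of the two invariants

So far, sets and permutations have been compared only after adding an auxiliary set. We now remove it. In this subsection, **$F$ is finite or has infinitely many non-constant symbols.** We put $R=\mathbb Z[q]$ in the second case.

**Property 5.4.1.** *Every definable set embeds definably in every infinite definable set $D$.*

*Proof.* A symbol $f$ of arity at least 2 embeds $M^2$ in $M$, and hence embeds every definable set in $M$. It remains to embed $M$ in $D$.

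Suppose that $F$ has infinitely many non-constant symbols. The set $D$ contains an infinite set of the form $Z\setminus\bigcup W_j$, with cells $W_j\subset Z$. Parametrize $Z$ by $M^k$, where $k\ge1$. Choose a point outside the $W_j$ and vary its first coordinate. We find in $D$ a copy of $M$ minus finitely many proper cells. By Property 5.1.1(2), all the trees in a proper cell of $M$ have the same root label. Take a non-constant symbol $f'$ different from these labels, and use $t\mapsto f'(t,\dots,t)$.

Suppose that $F$ is finite. For some $d$, the set $D$ is a finite union of classes of tuples that pass the same tests of depth at most $d$. Take an infinite class. Its labels and its equalities define a cell $Z$, and the class is cut out of $Z$ by finitely many disequalities between subtrees. Parametrize $Z$ by Property 5.1.1(3), choose a point of the class, and vary one of the variables. By Property 5.1.2, each disequality excludes at most one value. So $D$ contains a copy of a cofinite subset of $M$. For a suitable tree $e$, that subset contains all the trees $f(t,e,\dots,e)$. ∎

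**Theorem 5.4.2.** *Let $D$ and $E$ be infinite definable sets.*

1. *We have $D\cong E$ if and only if $\#D=\#E$ in $R$. Every element of $R$ is the count of an infinite definable set.*
2. *Parity is an isomorphism from $\mathrm{Aut}(D)^{ab}$ onto the group $K_1(M)$ of Theorem 5.2.1 or Theorem 5.3.4.*

*Proof, first part.* We use the cancellation argument of Cuntz (1981) and of Fiore and Leinster (2005). Up to $\cong$, the infinite definable sets form a commutative semigroup under $\sqcup$. Embedding $D\sqcup M$ in $E$ shows that the equation $D\sqcup X\cong E$ always has an infinite solution $X$. A nonempty commutative semigroup with this property is a group.

If $\#D=\#E$, then $D\sqcup N\cong E\sqcup N$ for some $N$. Add $M$ to both sides and cancel $N\sqcup M$. The converse is the invariance of the count. The counts of infinite sets form a subgroup of $R$ that contains $q+1$ and every $q^k$ with $k\ge1$, so they exhaust $R$.

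*Proof, second part.* The map is surjective, since every definable set embeds in $D$.

We next show that $\mathrm{Aut}(D)$ is generated by its elements with infinitely many fixed points. Let $g\in\mathrm{Aut}(D)$. Take disjoint infinite definable subsets $U_1,U_2,U_3$ of $D$. Since $gU_1$ and $gU_2$ are disjoint, $U_3\setminus gU$ is infinite for some $U\in\{U_1,U_2\}$. Split it into infinite definable sets $W$ and $W'$, and put $Y=U\cup gU\cup W$.

The sets $Y\setminus U$ and $Y\setminus gU$ are infinite and have the same count. By point 1, the restriction of $g$ to $U$ extends to a definable permutation $t$ supported in $Y$. Then $t$ fixes $W'$ and $t^{-1}g$ fixes $U$, as required.

Let $j:D\to D$ be a definable injection, and let $j_*g$ be $jgj^{-1}$ extended by the identity. Suppose that $g$ has infinitely many fixed points, and let $X$ be its support. The sets $D\setminus X$ and $D\setminus jX$ are infinite and have the same count. So the restriction of $j$ to $X$ extends to an element of $\mathrm{Aut}(D)$, which conjugates $g$ to $j_*g$. Hence $j_*$ induces the identity on $\mathrm{Aut}(D)^{ab}$.

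Finally, let $[g]=0$. Some $g\sqcup\mathrm{id}_N$ is a product of commutators. Embed $D\sqcup N$ in $D$, and let $j$ be the restriction of this embedding to $D$. Then $j_*g$ is a product of commutators in $\mathrm{Aut}(D)$, and hence so is $g$. ∎

**Corollary 5.4.3.** *For effectively given $F$, it is decidable whether the solution sets of two parameter-free formulas are in definable bijection.*

*Proof.* A definable set is finite if and only if it has at most $n$ elements for some $n$. By Property 5.4.1, it is infinite if and only if some formula defines, for some parameters, an injection of $M$ into it. As the theory is decidable, we can search for both certificates at once. Finite sets are compared by their cardinalities.

For infinite sets, reduce to Boolean combinations of basic formulas, expand by inclusion and exclusion, and compute the exponents by Property 5.1.1(3). Then compare the two polynomials in $R$. ∎

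### Simple examples

**Example 5.4.4.** The first game in the benchmarks of Djelloul (2007) has the move relation
$$x=s(y)\ \vee\ x=s(s(y))\ \vee\ \big(x\ne0\wedge\neg(\exists u\ x=s(u))\wedge x=y\big).$$
Take finite or infinite trees over an infinite signature of the kind allowed in Section 5.4. The first two cases are cells of rank 1. They meet in one point, given by $y=s(y)$. The third case is disjoint from them and has count $q-1-q=-1$. The total is $2q-2$. So the set of moves is in definable bijection with two copies of $M\setminus\{0\}$, and not with two copies of $M$.

**Example 5.4.5.** For binary trees, $P=1+q^2$. So $R$ is the ring of Eisenstein integers, with $q$ a primitive sixth root of unity. Hence $M^k\cong M$ if and only if $k\equiv1\pmod6$, and Blass's condition survives the addition of equality tests and quantifiers. New bijections also appear:
$$\#\{(x,y):x\ne y\}=q^2-q=-1=q^3,\qquad\text{so}\qquad\{(x,y):x\ne y\}\cong M^3.$$
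Relation (3) reads $\tau=q^2\eta$. Hence $\mathrm{Aut}(M)^{ab}=\mathbb F_4\,\eta$. In particular $\eta\ne0$, and the sign of finitely supported permutations extends to a homomorphism $\mathrm{Aut}(M)\to\mathbb Z/2$.

**Example 5.4.6.** For unary-binary trees, $P=1+q+q^2$, and $R$ is the ring of Gaussian integers. Relation (3) reads $0=(q+q^2+q^3)\eta=\eta$. The abelianization again has four elements, but it is now generated as a module by $\tau$. The transposition of two trees is a product of commutators of definable permutations, so the sign does not extend.

## 6 Discussion and conclusion

The infinite part of a decomposition carries a well-defined number of free variables. This number yields the universal count in every infinite model of a decomposable theory, and the count in turn yields the universal parity. For trees over the signatures of Section 5.4, both invariants are complete.

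Some restriction on the signature is needed in Theorem 5.4.2. Suppose that $F$ has infinitely many constants and finitely many other symbols. The constants then form an infinite definable set whose definable subsets are finite or cofinite. Its disjoint union with $M\setminus f(M,e,\dots,e)$ has the same count and lacks this property. Theorem 5.2.1 still applies to such signatures.

We have not classified definable sets up to bijection in an arbitrary decomposable theory. Nor have we bounded the size of the bijections that Theorem 5.4.2 provides. It would also be interesting to compute the higher homology of $\mathrm{Aut}(M)$ for binary trees.
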